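# COEFFICIENT-DEPTH BLINDSPOTS FROM A MOVABLE TWIST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Message passing on a simplicial complex is often supplemented with homology summaries. A recent theorem shows that the two can fail together. For each prime $p$, depth $s\ge2$ and order $k\ge1$, some pair of pure two-dimensional complexes has equal order-$k$ observations and equal homology over all fields and over $\mathbb Z/p^j$ for $j<s$, yet different homology over $\mathbb Z/p^s$. Its proof imports a lower bound for counting logic and carries it through a sequence of logical translations. We give a short direct proof that uses no logic. Our complexes lie inside one presentation complex, whose symmetries move their only difference along a graph. One induction on refinement rounds then matches the observations. The homology is found by observing that every character of the first homology group is an affine function. We recover all the groups in the original statement, and the treewidth hypothesis drops from $\mathrm{tw}>6(k+3)$ to $\mathrm{tw}\ge k+2$.

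## 1 INTRODUCTION

Topological neural networks exchange messages between the faces of a complex. Colour refinement bounds what they can distinguish (Bodnar et al., 2021), and refinement of $k$-tuples of faces does the same for higher-order models (Akbari et al., 2026). Local message passing can miss homology (Eitan et al., 2025), which suggests supplying homology as a second input.

Anonymous (2027, Theorem 4), called the *source* below, shows that this remedy depends on the coefficients. At every fixed order, some pair defeats refinement, field homology and all coefficient rings $\mathbb Z/p^j$ with $j<s$, while $\mathbb Z/p^s$ separates it. The proof starts from the counting-equivalent affine systems of Atserias et al. (2007) and realizes them as complexes. It then interprets every face in the affine system, translates counting quantifiers, and defines each refinement colour by a formula. We know of no other proof.

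We let the symmetry of the affine equations act on the complexes themselves, so nothing has to be translated. Our contributions are:

- *A construction with visible symmetry.* One family of loops and two families of discs define a complex on which edge labellings act by translation (Definition 4, Lemma 5).
- *A direct structural bound.* One induction treats every order, including $k=1$. It replaces both the imported lower bound and the logical translations (Proposition 6).
- *A short homology calculation.* The characters of $H_1$ are the solutions of a single linear equation, $\lambda c+\partial\mu=0$ (Proposition 7).

The theorem is due to the source. So is the idea of reading equations over $\mathbb Z/p^s$, twisted by $p^{s-1}$, as relators alongside power relators. Our discs are a cyclic version of the gadget of Cai et al. (1992). Moving a twist along paths in a graph of large treewidth is the method of Dawar & Richerby (2007) and Atserias et al. (2007). Our induction is closest to its exposition by Neuen (2023, Lemmas 4.3–4.4). Appendix D compares the two proofs step by step. The source's lattice realization, marked filling task and neural simulations are separate results, which we do not treat.

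## 2 OBSERVATION MODEL

We use the source's model, which follows Akbari et al. (2026). A *face* of a finite simplicial complex is a nonempty simplex, and its *rank* is its dimension. There are four relations on faces:

- $B(x,y)$ holds if $y\subset x$ and $\operatorname{rank}y=\operatorname{rank}x-1$.
- $C(x,y)$ holds if $B(y,x)$.
- $\mathrm{Down}(x,y)$ holds if $B(x,z)$ and $B(y,z)$ for some face $z$.
- $\mathrm{Up}(x,y)$ holds if $C(x,z)$ and $C(y,z)$ for some face $z$.

The last two allow $x=y$. The *atomic type* $\mathrm{atp}(u)$ of a tuple of faces lists the ranks of its entries, their equalities, and the four relations among them. Initial colours in the source's theorem depend only on rank, so they add no information.

**Definition 1 (Local profile).** Let $\psi_0(x)=\operatorname{rank}x$. The colour $\psi_{t+1}(x)$ consists of $\psi_t(x)$ and, for each $N\in\{B,C\}$, the two multisets
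$$\{\!\{\psi_t(y):N(x,y)\}\!\},\qquad \{\!\{(\psi_t(y),\psi_t(z)):N(x,z),\ N(y,z)\}\!\}.$$

**Definition 2 (Paired profile).** For a $k$-tuple $u$ of faces, let $\chi_0(u)=\mathrm{atp}(u)$. Let $u[\alpha/i]$ be $u$ with $\alpha$ in position $i$. The round-$t$ *context* at $u$ of an ordered pair of faces $(\alpha,\beta)$ is
$$\Big(\mathrm{atp}(u,\alpha,\beta),\ \big(\chi_t(u[\alpha/i]),\,\chi_t(u[\beta/i])\big)_{i=1}^k\Big).$$
The colour $\chi_{t+1}(u)$ consists of $\chi_t(u)$ and the multiset of the contexts of all pairs. Tuples and pairs may have repeated entries.

Colours are these nested records, so they can be compared across complexes and are preserved by isomorphisms. The observation $\mathsf{Obs}_k(K)$ lists, for all $t\ge0$, the histogram of $\psi_t$ over faces if $k=1$, and the histogram of $\chi_t$ over $k$-tuples if $k\ge2$. Definition 2 also makes sense at $k=1$, and the proof uses it there as well.

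## 3 JOINT BLINDSPOTS AND THE SEPARATION THEOREM

Throughout, $p$ is prime, $s\ge2$, $k\ge1$, $q=p^s$ and $a=p^{s-1}$.

### 3.1 Compatibility conditions

We compare a complex $X$ with a family of complexes $Y_w$, one for each vertex $w$ of a graph $H=(V,E)$. All are subcomplexes of one complex, in which every face is assigned a vertex of $H$ called its *site*. The structural argument needs only three properties.

| | Property |
|---|---|
| T1 | $X$ and $Y_w$ have the same faces at every site other than $w$. |
| T2 | A tuple of faces common to $X$ and $Y_w$ has the same atomic type in both. |
| T3 | If $S\subseteq V$ and $w,w'$ lie in one component of $H-S$, some site-preserving isomorphism $Y_{w'}\to Y_w$ fixes every face with site in $S$. |

### 3.2 The separation theorem

For a commutative ring $A$ and an integer $d$, write $A[d]=\{x\in A:dx=0\}$.

**Theorem 3 (Coefficient-depth blindspot).** *Let $H=(V,E)$ be a finite connected simple graph with minimum degree at least $3$ and $\mathrm{tw}(H)\ge k+2$. Put*
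$$b=|E|-|V|+1,\qquad h_0=\sum_{v\in V}q^{\deg v-1}.$$
*For every integer $h\ge h_0$, there are finite connected pure two-dimensional simplicial complexes $X,Y$ with the following properties.*

1. *$\mathsf{Obs}_k(X)=\mathsf{Obs}_k(Y)$.*
2. *Over a field $\mathbb F$ of characteristic $p$, both have $H_1\cong\mathbb F^{b+1}$ and $H_2\cong\mathbb F^{h+b+1}$. Over any other field, both have $H_1=0$ and $H_2\cong\mathbb F^h$.*
3. *Over $A_j=\mathbb Z/p^j$ with $1\le j<s$, both have $H_1\cong A_j^{b+1}$ and $H_2\cong A_j^{h+b+1}$.*
4. *Over $\mathbb Z$ and over $A_s$, we have $H_1(X)\cong(\mathbb Z/q)^{b+1}$ and $H_1(Y)\cong(\mathbb Z/q)^b\oplus\mathbb Z/a$. Also $H_2(X;A_s)\cong A_s^{h+b+1}$ and $H_2(Y;A_s)\cong A_s^{h+b}\oplus\mathbb Z/a$.*

*More generally, put $d_X=q$ and $d_Y=a$. For $K\in\{X,Y\}$ and every commutative ring $A$, we have $H_0(K;A)\cong A$, $H_i(K;A)=0$ for $i>2$, and*
$$H_1(K;A)\cong(A/qA)^b\oplus A/d_KA,\qquad H_2(K;A)\cong A^h\oplus A[q]^b\oplus A[d_K].\tag{1}$$

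The degree condition gives $b\ge1$. Hence both integral torsion groups have exponent $p^s$, and their orders have ratio $p$.

The source's theorem takes $H$ cubic, with $n$ vertices, $m$ edges and $\mathrm{tw}(H)>6(k+3)$. Its second Betti number is $h_2=nq^3+mq^2$. Such a graph has $h_0=nq^2\le h_2$, so the choice $h=h_2$ gives the source's statement exactly, for every graph it allows.

## 4 CONSTRUCTION AND PROOF OVERVIEW

### 4.1 One complex containing every twist

Put $R=\mathbb Z/q$. Orient and order the edges of $H$, and fix a vertex $v_0$. Let $E(v)$ be the set of edges at $v$. For $e\in E(v)$, put $[v,e]=1$ if $v$ is the head of $e$ and $[v,e]=-1$ if it is the tail. For an $R$-valued function $f$ defined on $E(v)$ or on all of $E$, put
$$\partial_vf=\sum_{e\in E(v)}[v,e]\,f(e).$$
Thus $\partial=(\partial_v)_{v\in V}:R^E\to R^V$ is the boundary map of the graph.

**Definition 4 (Twisted complexes).** The cell complex $W$ consists of:

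- one vertex $o$, and an oriented loop $x_{e,i}$ for each $e\in E$ and $i\in R$;
- a *power disc* $P_{e,i}$ for each loop, attached along $x_{e,i}^{\,q}$;
- a *vertex disc* $D_{v,f}$ for each $v\in V$ and $f\in R^{E(v)}$, attached along $\prod_{e\in E(v)}x_{e,f(e)}^{[v,e]}$, with factors in the order of $E$;
- $h-h_0$ two-spheres wedged at $o$, which only adjust the rank of $H_2$.

For $c\in R^V$, the subcomplex $W_c$ is obtained by deleting every open disc $D_{v,f}$ with $\partial_vf\ne c(v)$.

**Triangulation.** Bisect every loop, and cone every disc from a new centre over its subdivided boundary polygon. Regard each sphere as the boundary of a tetrahedron with vertex $o$. Every edge now has two distinct ends. Every triangle has three distinct vertices; in a disc these are the centre, $o$ and a midpoint. The resulting cell structure is therefore regular.

A regular cell complex is homeomorphic to its barycentric subdivision, the simplicial complex whose faces are the chains of cells (Lundell & Weingram, 1969, Chapter III). Let $U$ be this subdivision. Let $U_c\subseteq U$ consist of the chains whose cells all lie in $W_c$. Then $U_c$ triangulates $W_c$.

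**Sites.** The interior of each face of $U$ lies in exactly one open cell of the original complex $W$. The site of the face is $v$ if that cell is some $D_{v,f}$. It is the tail of $e$ if the cell is some $x_{e,i}$ or $P_{e,i}$, and it is $v_0$ otherwise.

**The pair.** Let $\delta_w\in R^V$ be the indicator of $w$. Put
$$X=U_0,\qquad Y_w=U_{a\delta_w},\qquad Y=Y_{v_0}.$$

**Lemma 5 (Movable twist).** *Every $U_c$ is connected and pure of dimension two. The complexes $X$ and $Y_w$ satisfy T1–T3.*

### 4.2 Equal observations and unequal torsion

The next two propositions give Theorem 3.

**Proposition 6 (Equal observations).** $\mathsf{Obs}_k(X)=\mathsf{Obs}_k(Y)$.

**Proposition 7 (Homology).** *For $K\in\{X,Y\}$ and every commutative ring $A$, formula (1) holds, $H_0(K;A)\cong A$, and $H_i(K;A)=0$ for $i>2$.*

*Proof of Theorem 3.* Lemma 5 and Propositions 6–7 give everything except items 2–4, which are instances of (1). Both $q$ and $a$ vanish in a field of characteristic $p$ and in $A_j$ for $j<s$. Both are units in every other field. In $A_s$ we have $q=0$ and $A_s/aA_s\cong A_s[a]\cong\mathbb Z/a$. Taking $A=\mathbb Z$ gives the integral groups. ∎

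**Roadmap.** Appendix A proves Lemma 5 by translating loop indices. Appendix B proves Proposition 6: a context involves at most $k+2$ sites, and the twist can be moved off all of them. Appendix C proves Proposition 7.

### 4.3 Coherent shallow coefficients

The new pair also admits the chain isomorphism of the source's Proposition 8. This is not needed for Theorem 3, and is proved at the end of Appendix C.

**Corollary 8 (Shallow chain isomorphism).** *Over $A=\mathbb Z/p^{s-1}$, the simplicial chain complexes of $X$ and $Y$ are isomorphic. One such isomorphism identifies homology and cohomology with coefficients in every $A$-module. These identifications commute with $A$-linear coefficient maps and with the connecting maps of short exact sequences of $A$-modules.*

## 5 EXPLICIT WITNESSES

A *bramble* is a family of connected subgraphs, any two of which intersect or are joined by an edge. Seymour & Thomas (1993) proved that $\mathrm{tw}(H)\ge r$ if and only if $H$ has a bramble such that no set of at most $r$ vertices meets every member. We use the treewidth hypothesis only to obtain such a bramble for $r=k+2$.

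For the following graphs the bramble is explicit, so the existence of blindspots does not depend on that theorem.

**Complete graphs.** In $K_{k+3}$, take the $k+3$ single vertices.

**Cubic graphs.** Replace each vertex of $K_{k+3}$ by a cycle of length $k+2$, attaching one of its edges at each vertex of the cycle. The result is connected, simple and cubic, with $n=(k+2)(k+3)$ vertices. Its $k+3$ new cycles are disjoint and pairwise adjacent, so they form the required bramble.

For a cubic graph and $h=h_0$, the attaching words of $W_c$ have $|E|q^2+3nq^2=\tfrac92nq^2$ letters in total. Each letter yields twelve triangles of $U_c$. The cubic examples therefore have $54(k+2)(k+3)p^{2s}$ triangles. The source's explicit witnesses have $O((k+3)^2p^{4s})$ cells.

## 6 CONCLUSION

Coefficient-depth blindspots follow from one symmetry. Translating loop indices moves the twist along the base graph, so refinement of a fixed order cannot detect it. The total twist is unchanged by these moves, and it shortens one cyclic factor of $H_1$ from $p^s$ to $p^{s-1}$.

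## REPRODUCIBILITY STATEMENT

Appendices A–C contain all remaining proofs. They use textbook cellular homology (Hatcher, 2002), Smith normal form, and the bramble characterization stated in Section 5. They use no result of the source and no machine computation.

## A MOVING THE TWIST

*Proof of Lemma 5.* The complex $W_c$ has one vertex, and each loop lies on its power disc. Hence $U_c$ is connected and pure of dimension two.

**T1.** The complexes $W_0$ and $W_{a\delta_w}$ differ only in the open discs $D_{w,f}$. All faces inside these discs have site $w$.

**T2.** Rank, equality, containment, $B$, $C$ and $\mathrm{Down}$ are determined by the faces as sets. By purity, $\mathrm{Up}(x,x)$ holds exactly when $\operatorname{rank}x<2$.

For distinct faces $x,y$ of $U_c$, the relation $\mathrm{Up}(x,y)$ says that they have a common rank $r$ and that $x\cup y$ is a face of $U_c$ of rank $r+1$. The cells in $x\cup y$ all lie in $W_c$. So $x\cup y$ is a face of $U_c$ exactly when it is a chain, and this does not depend on $c$.

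**T3.** For $g\in R^E$, consider the translation
$$x_{e,i}\mapsto x_{e,i+g(e)},\qquad P_{e,i}\mapsto P_{e,i+g(e)},\qquad D_{v,f}\mapsto D_{v,\,f+g|_{E(v)}},$$
which fixes $o$ and the spheres. It sends the attaching word of each disc, letter by letter, to that of the image disc. It therefore defines an automorphism of $W$ that respects the subdivisions, and hence an automorphism of $U$. This automorphism preserves sites and carries $U_c$ onto $U_{c+\partial g}$.

Choose a path from $w'$ to $w$ in $H-S$. Let $g$ equal $a$ on its forward edges, $-a$ on its backward edges, and $0$ elsewhere. Then $\partial g=a\delta_w-a\delta_{w'}$, so the translation carries $Y_{w'}$ onto $Y_w$. Since $g$ vanishes on every edge meeting $S$, the translation fixes every face with site in $S$. ∎

## B MODEL UPPER BOUNDS

Fix a bramble in $H$ such that no set of at most $k+2$ vertices meets every member (Section 5). If $|S|\le k+2$, some member avoids $S$. All members avoiding $S$ lie in one component of $H-S$, because any two intersect or are adjacent. Let $\Gamma(S)$ be the vertex set of this component. Then
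$$S\subseteq S',\ \ |S'|\le k+2\quad\Longrightarrow\quad\Gamma(S')\subseteq\Gamma(S),\tag{2}$$
since $\Gamma(S')$ is connected, avoids $S$ and contains a member of the bramble.

Write $S(u)$ for the set of sites of a tuple $u$. If $u$ is a $k$-tuple in $X$ and $w\in\Gamma(S(u))$, then $w\notin S(u)$. By T1, $u$ is also a tuple in $Y_w$.

**Lemma 9 (Colours do not see the twist).** *For every $t\ge0$, every $k$-tuple $u$ of faces of $X$, and every $w\in\Gamma(S(u))$,*
$$\chi_t^X(u)=\chi_t^{Y_w}(u).$$

*Proof.* We induct on $t$. The case $t=0$ is T2. Assume the statement at round $t$ for all $u$ and $w$. To obtain it at round $t+1$, we must match the multisets of contexts at $u$ in $X$ and $Y_w$. We do so separately for each $(v,v')\in V^2$, considering only pairs $(\alpha,\beta)$ with sites $(v,v')$.

Put $S'=S(u)\cup\{v,v'\}$ and choose $w'\in\Gamma(S')$.

*From $X$ to $Y_{w'}$.* Since $w'\notin S'$, T1 shows that both complexes contain $u$ and have the same pairs with sites $(v,v')$. Each such pair has the same context in both. Indeed, the atomic types agree by T2. The tuples $u[\alpha/i]$ and $u[\beta/i]$ have all their sites in $S'$, so their round-$t$ colours agree by (2) and the induction hypothesis for $w'$.

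*From $Y_{w'}$ to $Y_w$.* By (2), both $w'$ and $w$ lie in $\Gamma(S(u))$. So T3 gives a site-preserving isomorphism $Y_{w'}\to Y_w$ that fixes $u$. It matches the pairs with sites $(v,v')$ bijectively and preserves their contexts at $u$.

Summing over $(v,v')$ gives equal context multisets. The old colours of $u$ agree by the induction hypothesis, so the new colours agree. ∎

*Proof of Proposition 6.* Fix sites $(v_1,\dots,v_k)$ and choose $w\in\Gamma(\{v_1,\dots,v_k\})$. By T1, $X$ and $Y_w$ have the same tuples with these sites. By Lemma 9, each has the same colour in both. Property T3 with $S=\varnothing$ gives a site-preserving isomorphism $Y_w\to Y$. Hence the tuples with these sites have equal $\chi_t$-histograms in $X$ and $Y$. Summing over $(v_1,\dots,v_k)$ gives equal $\chi_t$-histograms for every $k\ge1$. This settles $k\ge2$.

For $k=1$, it suffices to show that $\psi_t(x)$ is a function of $\chi_t(x)$, with the same function in every complex. This is clear for $t=0$. If it holds at round $t$, then $\chi_{t+1}(x)$ determines $\psi_t(x)$ and the multiset of triples
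$$\big(\mathrm{atp}(x,y,z),\ \psi_t(y),\ \psi_t(z)\big)$$
over all pairs $(y,z)$. For $N\in\{B,C\}$, the atomic type selects the pairs with $y=z$ and $N(x,y)$. It also selects those with $N(x,z)$ and $N(y,z)$. These selections give the multisets of Definition 1, and hence $\psi_{t+1}(x)$. ∎

## C HOMOLOGY AND COEFFICIENT DEPTH

**Lemma 10 (Characters are affine).** *For every $c\in R^V$,*
$$H_1(W_c;\mathbb Z)\cong\{(\lambda,\mu)\in R\times R^E:\ \lambda c+\partial\mu=0\}.$$

*Proof.* The group $G=H_1(W_c;\mathbb Z)$ is generated by the loops, with one relation for each disc. The power discs give $qG=0$. So $G$ is a finite sum of cyclic groups of orders dividing $q$, and $G\cong\operatorname{Hom}(G,R)$.

A homomorphism $G\to R$ is an assignment $x_{e,i}\mapsto\varphi_e(i)\in R$ such that
$$\sum_{e\in E(v)}[v,e]\,\varphi_e(f(e))=0\qquad\text{whenever }\partial_vf=c(v).\tag{3}$$

Take distinct edges $e,e'$ at $v$, with signs $\varepsilon=[v,e]$ and $\varepsilon'=[v,e']$, and take any $i,j\in R$. Since $v$ has a third edge, some $f$ satisfies $f(e)=i$, $f(e')=j$ and $\partial_vf=c(v)$. Changing these two values to $i+\varepsilon$ and $j-\varepsilon'$ leaves $\partial_vf$ unchanged. Subtracting the two instances of (3) gives
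$$\varepsilon\big(\varphi_e(i+\varepsilon)-\varphi_e(i)\big)=\varepsilon'\big(\varphi_{e'}(j)-\varphi_{e'}(j-\varepsilon')\big).$$

As $i$ varies, the left side runs through all increments $\varphi_e(l+1)-\varphi_e(l)$. As $j$ varies independently, the right side runs through all increments of $\varphi_{e'}$. So all these increments are equal. Since $H$ is connected, they have one value $\lambda$ on all edges. Thus
$$\varphi_e(i)=\lambda i+\mu(e)$$
for a unique $(\lambda,\mu)\in R\times R^E$. For functions of this form, (3) says exactly that $\lambda c(v)+\partial_v\mu=0$ at every $v$. ∎

*Proof of Proposition 7.* The cycle space $\ker\partial\subseteq R^E$ of the connected graph $H$ is isomorphic to $R^b$. For $c=0$, Lemma 10 gives
$$H_1(X;\mathbb Z)\cong R\times\ker\partial\cong(\mathbb Z/q)^{b+1}.$$
Now let $c=a\delta_{v_0}$. The coordinates of $\partial\mu$ sum to zero, so $\lambda c+\partial\mu=0$ holds exactly when $a\lambda=0$ and $\partial\mu=0$. Hence
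$$H_1(Y;\mathbb Z)\cong R[a]\times\ker\partial\cong\mathbb Z/a\oplus(\mathbb Z/q)^b.$$

Put $L=q|E|$. Each $W_c$ has one vertex, $L$ loops, $L$ power discs, $h_0$ vertex discs and $h-h_0$ spheres. Its cellular chain complex is therefore
$$\mathbb Z^{L+h}\longrightarrow\mathbb Z^L\xrightarrow{\ 0\ }\mathbb Z.$$
We have just computed the cokernel of the first map for $K=X$ and $K=Y$. Its Smith normal form thus has $h$ zero columns and diagonal $(1,\dots,1,d_K,q,\dots,q)$, with $b$ entries after $d_K$.

Tensor with $A$. A diagonal entry $d$ contributes $A/dA$ to $H_1$ and $A[d]$ to $H_2$. A zero column contributes $A$ to $H_2$. This gives (1), together with $H_0\cong A$ and vanishing above degree two. ∎

*Proof of Corollary 8.* Both complexes keep $q^{\deg v-1}$ identically subdivided vertex discs at each $v$, so they have equal face numbers. By Smith normal form, each integral simplicial chain complex is a direct sum of single copies of $\mathbb Z$ and blocks $\mathbb Z\xrightarrow{d}\mathbb Z$. Here $d$ runs over the nonzero invariant factors of the boundary maps.

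Integral homology determines the single copies and the blocks with $d>1$. The face numbers then determine the blocks with $d=1$. So the two decompositions differ in just one block, where $d=q$ for $X$ and $d=a$ for $Y$. Both maps vanish modulo $a$, which gives an isomorphism $F$ of complexes of free $A$-modules.

The isomorphisms $F\otimes_AM$ and $\operatorname{Hom}_A(F^{-1},M)$ are natural in the $A$-module $M$. They therefore commute with coefficient maps and with the associated long exact sequences. ∎

## D COMPARISON WITH RELATED WORK

The table lists only those steps of the source that lead to its Theorem 4. Numbers in the middle column refer to the source.

| Step | Anonymous (2027) | This paper |
|---|---|---|
| Simplicial realization | Mapping cylinders, a face inventory and a census (Lemmas 21–31) | Barycentric subdivision of a presentation complex |
| Indistinguishability | Imported from Atserias et al. (2007) (Theorem 10) | Proved directly (Lemmas 5 and 9) |
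| From equations to faces | A tagged interpretation and a translation of counting quantifiers (Lemmas 33–36, Proposition 37) | Not needed |
| From logic to colours | Tuple counting, a translation between two logics, and two families of characteristic formulas (Lemmas 76–77, Theorems 78, 84, 89, Propositions 83, 88) | Not needed |
| First homology | A shear, edge elimination and tree elimination (Lemmas 14–16) | One linear equation (Lemma 10) |
| Other coefficients | Smith normal form | The same standard argument |

When $H$ is cubic, the discs kept at one vertex are indexed by the entries of a cyclic Latin square. Abelian groups presented by such triples are studied by Cavenagh & Wanless (2009). The increment calculation in Lemma 10 is the classical solution of Pexider's functional equation. Here it forces a common slope on all edges, so the source's distinguished generator $t$ is unnecessary.
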